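# A FUZZY SUM RULE FOR THE INFINITY LAPLACIAN AND THE DIRICHLET PROBLEM WITH BOUNDED CONTINUOUS DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove a fuzzy sum rule for two lower semicontinuous, bounded-below functions whose infinity Laplacians are bounded above and whose sum has a smaller infimum on an open set than on its boundary. The rule holds in every Banach space, indeed in every complete length space, and assumes no uniform continuity. The method shows that each bounded continuous function on the boundary of a proper open subset of such a space has exactly one bounded continuous infinity harmonic extension. On bounded open sets the same is true with a bounded, uniformly continuous right-hand side that has one sign and is bounded away from zero. This remaining uniform continuity assumption cannot be dropped: on the unit ball of any infinite dimensional Hilbert space, uniqueness fails for zero boundary data and a smooth right-hand side arbitrarily close to 1.

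Let $(X,d)$ be a complete length space, that is, a complete metric space in which the distance between two points is the infimum of the lengths of the paths joining them. Banach spaces are the main examples. Throughout, $\Omega$ is a nonempty open subset of $X$ different from $X$, $B_r(x)$ is the closed ball of radius $r$ about $x$, and $\bar R:=R\cup\{+\infty\}$.

Suppose for the moment that $X$ is a real Hilbert space. The (normalized) infinity Laplacian of a $C^2$ function $\psi$ is
$$\Delta_\infty\psi:=\langle\nabla^2\psi\,\nabla\psi,\nabla\psi\rangle/\|\nabla\psi\|^2 .$$
At a critical point we define it only if the Hessian has the form $cI$, and then its value is $c$. Let $D_\infty f(x)$ be the set of values $\Delta_\infty\psi(x)$ for which $f-\psi$ has a finite local minimum at $x$. A continuous function $u$ is a viscosity solution of $\Delta_\infty u=g$ if $\sup D_\infty u(x)\le g(x)$ and $\sup D_\infty(-u)(x)\le -g(x)$ for all $x$. In a general length space the equation is expressed through comparison with cones, as recalled below. Solutions with $g=0$ are called infinity harmonic. They arise as the absolutely minimizing Lipschitz extensions of their boundary values (see [ACJ]).

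Fuzzy sum rules and uniqueness theorems for viscosity solutions usually rest on the same step: one replaces $f_1(x)+f_2(x)$ by $f_1(x_1)+f_2(x_2)$, with $x_1$ close to $x_2$. In finite dimensions compactness justifies this, and Ioffe's sum rule [I] holds for arbitrary lower semicontinuous functions. In infinite dimensions one imposes a uniformity condition, as in [BZ]. Vanderwerff and Zhu [VZ], and independently Deville and Ivanov [DI], showed that some condition is needed. The example in [VZ] exists in every infinite dimensional Banach space. It consists of two lower semicontinuous, bounded-below functions whose sum is the indicator function of $\{0\}$, although all sums of their subderivatives near $0$ have norm at least 1.

Uniform continuity also enters the theory of the infinity Laplacian. Jensen [J] proved uniqueness of infinity harmonic extensions on bounded domains in $R^n$, and Armstrong and Smart [AS1] found a short proof. Unbounded Euclidean domains are studied in [CGW] and [HW]. For spaces that are not locally compact, the best result known to us is due to Peres, Schramm, Sheffield and Wilson [PSSW, Theorems 1.3 and 1.8]. It does not require completeness.

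**Theorem 0.** *Let $F$ be bounded and uniformly continuous on $X\setminus\Omega$. Suppose either that $g=0$, or that $X$ has finite diameter and $g$ is uniformly continuous with $\inf|g|>0$. Then $F$ has exactly one bounded continuous extension $u$ with $\Delta_\infty u=g$ in $\Omega$, and $u$ is uniformly continuous.*

The question that [VZ] settled for subderivatives can be asked of each of the two uniform continuity assumptions here, and the answers differ. We first show that the infinity Laplacian obeys a fuzzy sum rule with no uniform continuity assumption (Theorem 1). In Hilbert space a version holds for arbitrary lower semicontinuous, bounded-below summands, in the very situation where the first order rule fails (Theorem 2). The same method removes the uniform continuity of $F$ (Theorems 3 and 4). By contrast, the uniform continuity of $g$ cannot be removed in any infinite dimensional Hilbert space (Theorem 5).

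The main idea is to apply Ekeland's principle, before the variables are separated, to a function that involves the local Lipschitz constants of the summands. This shows that the summands are automatically uniformly Lipschitz where their sum is nearly minimal. We use the following form of the quadratic comparison property of [PSSW].

**Definition.** Let $V$ be a nonempty bounded open set. A *cone on $V$ with curvature $c$* is a function $\varphi=Q(d(\cdot,z))$, where $z\in X$ and $Q$ is a polynomial with $Q''\equiv c$, such that either

(a) $z\notin V$ and $\inf_V Q'(d(\cdot,z))>0$, or

(b) $Q'(0)=0$ and $c>0$.

Let $f:\Omega\to\bar R$ be bounded below and let $g:\Omega\to R$. We write $\Delta_\infty f\le g$ if
$$\inf_V(f+\varphi)\ge\inf_{\partial V}(f+\varphi) \tag{1}$$
whenever $\bar V\subset\Omega$ and $\varphi$ is a cone on $V$ with $c+\sup_Vg<0$. We write $\Delta_\infty u\ge g$ for $\Delta_\infty(-u)\le-g$, and $\Delta_\infty u=g$ when both inequalities hold.

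For bounded continuous functions, with $g=0$ or $\Omega$ bounded, this agrees with the notion in [PSSW], whose borderline cases are limits of ours. Lemma 3 below shows that, for continuous $g$, it agrees with the viscosity notion in Hilbert space.

**Theorem 1** (Sum Rule). *Let $f_1,f_2:\bar\Omega\to\bar R$ be lower semicontinuous and bounded below, and suppose that*
$$m:=\inf_\Omega(f_1+f_2)<\inf_{\partial\Omega}(f_1+f_2). \tag{2}$$
*Let $\Delta_\infty f_n\le g_n$, where $g_n$ is bounded above, $n=1,2$. Then, for every $\varepsilon>0$, there are $x_1,x_2\in\Omega$ with*
$$d(x_1,x_2)<\varepsilon,\qquad f_1(x_1)+f_2(x_2)<m+\varepsilon,\qquad g_1(x_1)+g_2(x_2)>-\varepsilon .$$

We need two lemmas. Put $f^r(x):=\inf_{B_r(x)}f$. For locally Lipschitz $f$, let $Lf(x)$ be the limit, as $r\to0$, of the Lipschitz constant of $f$ on $B_r(x)$. The function $Lf$ is upper semicontinuous. The first lemma is a version of the cone and increasing slope estimates of [CEG] and [ACJ] that does not require infima to be attained.

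**Lemma 1.** *Let $f\ge0$ and $\Delta_\infty f\le g$, and let $K>\max\{0,\sup g\}$. If $x\in\Omega$ and $f(x)<\infty$, then $f$ is finite and Lipschitz near $x$. Moreover, there are positive numbers $t_k\to0$ and points $y_k\in B_{t_k}(x)$ with*
$$f(y_k)=f(x)-Lf(x)\,t_k+o(t_k),\qquad Lf(y_k)\ge Lf(x)-5Kt_k .$$

*Proof.* Let $B_r(z)\subset\Omega$, and let $a$ be a real number with $f^r(z)\le a\le f(z)$. Choose $b>(a-f^r(z))/r+Kr$ and put $Q(t)=bt-Kt^2/2$. Then $\varphi=Q(d(\cdot,z))$ is a cone on $\{0<d(\cdot,z)<r\}$, and $f+\varphi\ge a$ at $z$ and on $\{d(\cdot,z)=r\}$. Applying (1) and letting $b$ decrease, we get
$$f(y)\ge a-\Big(\frac{a-f^r(z)}r+Kr\Big)d(y,z)\qquad(y\in B_r(z)). \tag{3}$$
If $B_{2r}(x)\subset\Omega$ and $d(x,z)\le r/2$, then (3) with $y=x$ gives $a\le2f(x)+Kr^2$. Thus $f$ is bounded near $x$. Now (3) with $a=f(z)$ shows that it is Lipschitz near $x$.

Write $L=Lf(x)$ and $S_r=(f(x)-f^r(x))/r$. For $r'<r$ and $z$ near $x$ we have $f^{r'}(z)\ge f^r(x)$. Use (3) at such points $z$ with radius $r'$, and then let $r'\to r$. This gives $L\le S_r+Kr$. Since also $\limsup_{r\to0}S_r\le L$, we have $S_r\to L$.

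For small $r$, choose $y\in B_r(x)$ with $f(y)\le f^r(x)+r^3$, and a 1-Lipschitz path $\gamma:[0,r+r^3]\to X$ from $x$ to $y$. By (3),
$$f(\gamma(r/2))-f(y)\ge(S_r-Kr)\frac r2-r^3\ge(L-2Kr)\frac r2-r^3 .$$
Since $|(f\circ\gamma)'|\le Lf\circ\gamma$ almost everywhere, some $t\in[r/2,r+r^3]$ satisfies
$$Lf(\gamma(t))\ge L-2Kr-O(r^2)\ge L-5Kt.$$
Finally,
$$f(x)-(L+o(1))t\le f(\gamma(t))\le f(y)+(L+o(1))(r+r^3-t)=f(x)-Lt+o(r).$$
Let $r$ run through a sequence tending to $0$. □

The next lemma is the central step. For $\eta>0$ put
$$\omega(t):=(1-e^{-\eta t})/\eta,\qquad 0\le t\le\infty .$$
This function is increasing and subadditive, and $t-\eta t^2/2\le\omega(t)\le t$ for finite $t$. Making an inequality strict by a concave change of the unknown is a device already used in [J].

**Lemma 2.** *Let $f_1,f_2:\bar\Omega\to[0,\infty]$ be lower semicontinuous with $\Delta_\infty f_n\le g_n$, and let $K>\max\{0,\sup g_1,\sup g_2\}$. Put*
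$$h:=\omega(f_1)+\omega(f_2),\qquad G:=\max_{n=1,2}e^{-\eta f_n}Lf_n,\qquad G_0:=\sqrt{5K/\eta},$$
*where $G$ is defined at the points of $\Omega$ at which both $f_n$ are finite. Suppose $x_0\in\Omega$, $h(x_0)<\theta\le1/\eta$ and $G(x_0)>G_0$. Then there is $y\in\partial\Omega$ with*
$$h(y)<\theta\qquad\text{and}\qquad d(x_0,y)\le R_0:=\frac3{\eta(G(x_0)-G_0)} .$$

*Proof.* Suppose there is no such $y$, and fix $\theta'\in(h(x_0),\theta)$. The set
$$C:=\{x\in\bar\Omega\cap B_{R_0}(x_0):h(x)\le\theta'\}$$
is closed in $X$ and contained in $\Omega$. Both $f_n$ are finite on $C$, because $\theta'<1/\eta$. With the convention $1/0=+\infty$, the function
$$\Lambda:=\lambda\,(h-h(x_0))^++\frac1{(G-G_0)^+}$$
is nonnegative and lower semicontinuous on $C$ for any $\lambda>0$. Its value at $x_0$ does not depend on $\lambda$, so we may take $\lambda(\theta'-h(x_0))>\Lambda(x_0)$.

Ekeland's principle [E] provides $x\in C$ such that
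$$\Lambda(x)+\frac\eta2d(x,x_0)\le\Lambda(x_0),\qquad \Lambda(y)\ge\Lambda(x)-\frac\eta2d(x,y)\quad(y\in C). \tag{4}$$
The first inequality gives $d(x,x_0)\le2R_0/3$, $h(x)<\theta'$ and $G(x)>G_0$. By Lemma 1, $C$ is therefore a neighborhood of $x$.

We may assume that $G(x)=e^{-\eta f_1(x)}L$, where $L=Lf_1(x)$. Take $t_k$ and $y_k$ from Lemma 1 for $f_1$. In passing from $x$ to $y_k$, the function $\omega(f_1)$ decreases by $G(x)t_k+o(t_k)$, while $\omega(f_2)$ increases by at most $G(x)t_k+o(t_k)$. Hence
$$h(y_k)\le h(x)+o(t_k).$$
On the other hand, since $e^{-\eta f_1(x)}\le1$,
$$\begin{aligned}G(y_k)&\ge e^{-\eta f_1(x)}\big(1+\eta Lt_k+o(t_k)\big)(L-5Kt_k)\\&\ge G(x)+\big(\eta G(x)^2-5K\big)t_k+o(t_k)\\&\ge G(x)+\eta\big(G(x)-G_0\big)^2t_k+o(t_k).\end{aligned}$$
It follows that $\Lambda(y_k)\le\Lambda(x)-\eta t_k+o(t_k)$, which contradicts (4). □

*Proof of Theorem 1.* After adding constants we may assume $f_n\ge0$. Fix $K$ as in Lemma 2. Choose $\delta\in(0,\varepsilon/2)$ and $\beta$ with $m+2\delta<\beta<\inf_{\partial\Omega}(f_1+f_2)$. Then choose $\eta$ so small that $\theta:=\omega(\beta)>m+2\delta$. Put
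$$E:=\{f_1+f_2<m+2\delta\},\qquad E':=\{f_1+f_2<m+\delta\}.$$
These are open subsets of $\Omega$ by Lemma 1. We have $h<\theta$ on $E$ and, by subadditivity, $h\ge\theta$ on $\partial\Omega$. Lemma 2 therefore forces $G\le G_0$ on $E$, so that
$$Lf_n\le L:=e^{\eta\beta}G_0\quad\text{on }E,\qquad n=1,2 .$$

A path of length less than $\delta/(2L)$ that starts in $E'$ cannot leave $E$. Indeed, at its first exit point lower semicontinuity would give $f_1+f_2<m+2\delta$. Fix a positive $r<\min\{\delta/(16L),\varepsilon/4\}$. For each $x\in E'$, the ball $B_{7r}(x)$ then lies in $E$, and both $f_n$ are $L$-Lipschitz on $B_{2r}(x)$.

With this uniformity available, we can use the finite difference argument of [AS1] and [AS2]. Let $\Phi:=f_1^r+f_2^r$, so that $f_1+f_2-2Lr\le\Phi\le f_1+f_2$ on $E'$. Take $0<\tau<\min\{Lr,\varepsilon r^2/4\}$ and $x\in E'$ with $\Phi(x)<\inf_{E'}\Phi+\tau$. Then $f_1+f_2<m+5Lr$ on $B_r(x)$, so $B_r(x)\subset E'$.

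The infimum of $f_1^r$ over $B_r(x)$ equals $f_1^{2r}(x)$, because $X$ is a length space and $f_1$ is continuous on $B_{2r}(x)$. Also $f_2^r\le f_2(x)$ on $B_r(x)$. Thus $\Phi(x)-\tau\le f_1^{2r}(x)+f_2(x)$, and the same holds with the indices exchanged. In terms of
$$q_n:=f_n(x)-f_n^r(x),\qquad p_n:=f_n^r(x)-f_n^{2r}(x),$$
this says
$$p_1\le q_2+\tau,\qquad p_2\le q_1+\tau. \tag{5}$$

Any $x_1,x_2\in B_{2r}(x)$ satisfy the first two conclusions of the theorem. Suppose that no such pair satisfies the third. Then the numbers $k_n:=\sup_{B_{2r}(x)}g_n+\varepsilon/4$ satisfy $k_1+k_2\le-\varepsilon/2$, and we may assume $k_1<0$. We apply (1) three times, with cones centered at $x$.

(i) *If $p_n+q_n>2|k_n|r^2$, then $q_n-p_n\le k_nr^2$.* Take $Q(t)=bt-k_nt^2/2$ with $Q(2r)=p_n+q_n$. The assumption says that $Q'>0$ on $[0,2r]$. By (1) on $\{0<d(\cdot,x)<2r\}$, we have $q_n\le Q(r)=(p_n+q_n+k_nr^2)/2$.

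(ii) *If $k_n<0$, then the assumption of (i) holds.* Take $Q(t)=ct^2/2$ with $c=|k_n|+\varepsilon/8$. By (1) on $\{d(\cdot,x)<2r\}$, we have $p_n+q_n\ge2cr^2$.

(iii) *If $k_n\ge0$ and $p_n+q_n\le2k_nr^2$, then $q_n\le\frac32k_nr^2$.* Argue as in (i) with any $b>2k_nr$, for which $Q(2r)\ge p_n+q_n$, and let $b\to2k_nr$.

By (ii), statement (i) applies to $n=1$. If it also applies to $n=2$, then (5) gives $-2\tau\le(k_1+k_2)r^2\le-\varepsilon r^2/2$. Otherwise (iii) applies to $n=2$. Since $2p_1=(p_1+q_1)+(p_1-q_1)\ge3|k_1|r^2$, we then obtain
$$-\tau\le q_2-p_1\le\tfrac32(k_1+k_2)r^2\le-\tfrac34\varepsilon r^2 .$$
Both alternatives contradict the choice of $\tau$. □

To express Theorem 1 through smooth test functions, we use Stegall's principle (see [P, Section 5]). It says that if a proper lower semicontinuous function on a closed bounded subset of a Hilbert space is bounded below, then its sum with $\ell$ attains a minimum for a dense set of continuous linear functionals $\ell$. In $R^n$, for continuous functions, the following equivalence corresponds to [PSSW, Theorem 1.7].

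**Lemma 3.** *Let $X$ be a Hilbert space, and let $f:\Omega\to\bar R$ be lower semicontinuous and bounded below. If $\sup D_\infty f(x)\le g(x)$ for all $x\in\Omega$, then $\Delta_\infty f\le g$. The converse holds when $g$ is continuous.*

*Proof.* Suppose (1) fails for $V$ and $\varphi$. Choose $\mu$ strictly between its two sides. The closed set $C=\{x\in\bar V:f(x)+\varphi(x)\le\mu\}$ lies in $V$. There are arbitrarily small $\ell$ for which $f+\varphi+\ell$ attains its minimum over $\bar V$, necessarily at some $x\in C$. Then $-\Delta_\infty(\varphi+\ell)(x)\in D_\infty f(x)$.

For a cone of type (b) this number is $-c$. For type (a) it tends to $-c$ as $\ell\to0$, since $\|\nabla\varphi\|$ is bounded away from $0$ on $C$ and $\nabla^2\varphi$ is bounded there (the vertex has positive distance from $C$). As $-c>\sup_Vg$, this proves the first assertion.

Conversely, let $\Delta_\infty f\le g$, let $f-\psi$ have a finite local minimum at $x$, and suppose $\lambda:=\Delta_\infty\psi(x)>g(x)$. Put $p=\nabla\psi(x)$.

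If $p\ne0$, let $e=p/\|p\|$ and choose $c\in(-\lambda,-g(x))$. Let $\varphi$ have vertex $x+te$, with $Q'(t)=\|p\|$ and $Q''=c$. Then
$$\nabla\varphi(x)=-p,\qquad\nabla^2\varphi(x)=c\,e\otimes e+\frac{\|p\|}t(I-e\otimes e).$$
For small $t>0$ the Hessian of $\psi+\varphi$ at $x$ is coercive, so (1) fails on a small ball about $x$. If $p=0$ and $g(x)<0$, the same happens with $\varphi=c\|\cdot-x\|^2/2$ for a positive $c\in(-\lambda,-g(x))$.

Finally, let $p=0$ and $0\le g(x)<\lambda'<\lambda$. Take a small closed ball about $x$ on which $g<\lambda'$ and $f\ge f(x)+(\lambda+\lambda')\|\cdot-x\|^2/4$. By Stegall's principle there is $x'\ne x$, close to $x$, such that $f-\lambda'\|\cdot-x'\|^2/2$ attains its minimum over this ball at an interior point. That point is not $x'$, since the value at $x$ is smaller. This reduces the matter to the case $p\neq0$. □

**Theorem 2.** *Let $X$ be a Hilbert space, and let $f_1,f_2:\bar\Omega\to\bar R$ be lower semicontinuous, bounded-below functions satisfying (2). Then, for every $\varepsilon>0$, there are $x_n\in\Omega$ and $c_n\in D_\infty f_n(x_n)$, $n=1,2$, with $c_1+c_2>-\varepsilon$.*

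*Proof.* Let $s_n$ be the supremum of $\bigcup_{x\in\Omega}D_\infty f_n(x)$. Choose $x\in\Omega$ with $f_n(x)<\infty$. Stegall's principle, applied to $f_n+k\|\cdot-x\|^2$ on a ball about $x$ with $k$ large, shows that $s_n\ge-2k>-\infty$. If some $s_n$ is $+\infty$, we are done. Otherwise Lemma 3 and Theorem 1, with $g_n\equiv s_n$, give $s_1+s_2\ge0$. □

The pair constructed in [VZ] satisfies (2) on every ball about $0$. Thus Theorem 2 becomes false if its conclusion is replaced by the existence of subderivatives with $\|x_1^*+x_2^*\|<\varepsilon$.

We turn to boundary value problems. It is also shown in [VZ] that, in the Clarke–Ledyaev mean value inequality, the infimum over small neighborhoods of the target set cannot be replaced by the infimum over the set itself. For a sum of two supersolutions one can reach the boundary itself, within a controlled distance.

**Theorem 3.** *Let $f_1,f_2:\bar\Omega\to[0,\infty]$ be lower semicontinuous with $\Delta_\infty f_n\le0$. Let $x\in\Omega$, $s:=f_1(x)+f_2(x)<\infty$ and $\varepsilon>0$. Then there is $y\in\partial\Omega$ with*
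$$f_1(y)+f_2(y)<s+\varepsilon\qquad\text{and}\qquad d(x,y)\le50\,(1+s/\varepsilon)^2\,d(x,\partial\Omega).$$

*Proof.* Use the notation of Lemma 2 with $\eta=\varepsilon/(s+\varepsilon)^2$ and $\theta=\omega(s+\varepsilon)\ge s+\varepsilon/2$. By subadditivity, $h(y)<\theta$ implies $f_1(y)+f_2(y)<s+\varepsilon$.

Put $D=d(x,\partial\Omega)$. Take a 1-Lipschitz path $\gamma:[0,l]\to\bar\Omega$, with $l<2D$, that starts at $x$ and first meets $\partial\Omega$ at time $l$. Since $h(x)\le s$, we may define
$$t_0:=\sup\{t\le l:h\circ\gamma<s+\varepsilon/4\text{ on }[0,t]\}.$$
By lower semicontinuity, $h\circ\gamma\le s+\varepsilon/4<\theta$ on $[0,t_0]$. If $t_0=l$, take $y=\gamma(l)$.

Otherwise Lemma 1 shows that $h\circ\gamma$ is Lipschitz on $[0,t_0]$ and that $h(\gamma(t_0))=s+\varepsilon/4$. As $|(h\circ\gamma)'|\le2G\circ\gamma$ almost everywhere on $[0,t_0]$, some $x_0\in\gamma([0,t_0])$ has $G(x_0)>\varepsilon/(16D)$. Choose $K>0$ so small that $G(x_0)-G_0>\varepsilon/(16D)$. Lemma 2 gives $y\in\partial\Omega$ with $h(y)<\theta$ and
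$$d(x,y)\le2D+\frac{48D}{\eta\varepsilon}\le50(1+s/\varepsilon)^2D .\qquad\square$$

This proof uses only Lemmas 1 and 2, and it contains Jensen's uniqueness theorem. It also bounds the influence of distant boundary values. Let $u,v:\bar\Omega\to[0,1]$ be continuous and infinity harmonic in $\Omega$. Then, for $x\in\Omega$ and $r>d(x,\partial\Omega)$,
$$u(x)-v(x)\le\sup_{\partial\Omega\cap B_r(x)}(u-v)+30\sqrt{d(x,\partial\Omega)/r}.$$
To see this, let $\varepsilon$ be the last term. There is nothing to prove if $\varepsilon\ge2$. If $\varepsilon<2$, apply Theorem 3 to $1-u$ and $v$, noting that $1+s/\varepsilon\le4/\varepsilon$.

**Theorem 4** (Dirichlet Problem). *Suppose either that $g=0$, or that $\Omega$ and $g$ are bounded. Let $F:\partial\Omega\to R$ be bounded and continuous.*

*(a) There is a bounded continuous function $u$ on $\bar\Omega$ with $\Delta_\infty u=g$ and $u=F$ on $\partial\Omega$. It can be chosen to lie below every lower semicontinuous, bounded-below $f$ on $\bar\Omega$ with $\Delta_\infty f\le g$ and $f\ge F$ on $\partial\Omega$.*

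*(b) Suppose in addition that $g=0$, or that $g$ is uniformly continuous with $\inf g>0$ or $\sup g<0$. Let $-u$ and $v$ be real-valued, lower semicontinuous and bounded below on $\bar\Omega$, with $\Delta_\infty u\ge g$, $\Delta_\infty v\le g$, and $u\le v$ on $\partial\Omega$. Then $u\le v$ on $\Omega$. In particular, there is only one bounded continuous solution with boundary values $F$.*

Part (a) is proved by Perron's method, which was used for Lipschitz data in [Ju]. We need to know that cones can be compared with each other.

**Lemma 4.** *Let $\varphi$ and $\psi$ be cones on $V\subset\Omega$ whose curvatures have negative sum. Then $\inf_V(\varphi+\psi)\ge\inf_{\partial V}(\varphi+\psi)$.*

*Proof.* Write $\varphi=P(d(\cdot,y))$ and $\psi=Q(d(\cdot,z))$. We may assume $Q''<0$, so $\psi$ has type (a). Suppose the conclusion fails. Since $\varphi+\psi$ is Lipschitz on $\bar V$, there are $r_0>0$ and a minimizing sequence $(x_k)$ with $B_{r_0}(x_k)\subset V$. Pass to a subsequence along which $d(x_k,y)\to a$ and $d(x_k,z)\to b$. Then $b\ge r_0$, $Q'(b)>0$, and $P$ is nondecreasing near $a$ in $[0,\infty)$.

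Moving from $x_k$ toward $z$ along almost shortest paths gives, for small $r>0$,
$$P(a)+Q(b)\le P(a+r)+Q(b-r).$$
If $a=0$, then $\varphi$ has type (b), so $P'(0)=0$, and this inequality is false for small $r$. If $a>0$, moving toward $y$ also gives $P(a)+Q(b)\le P(a-r)+Q(b+r)$. Adding the two inequalities yields $P''+Q''\ge0$, a contradiction. □

*Proof of Theorem 4.* We begin with (b). For $g=0$, apply Theorem 3 to $\sup u-u$ and $v-\inf v$. Suppose next that $\inf g>0$ and that $u>v$ somewhere. For small $\delta>0$, the functions
$$f_1=(1+\delta)(\sup u-u),\qquad f_2=v-\sup u$$
satisfy (2), and we may take $g_1=-(1+\delta)g$ and $g_2=g$. But
$$g_1(x_1)+g_2(x_2)\le-\delta\inf g+|g(x_1)-g(x_2)|,$$
which contradicts Theorem 1 because $g$ is uniformly continuous. If $\sup g<0$, replace $(u,v,g)$ by $(-v,-u,-g)$.

For (a), let $\mathcal S$ be the family of functions $f$ described in the statement, and let $u:=\inf\mathcal S$. If $g=0$, put $Q_b(t)=bt$ for $b>0$. Otherwise fix $K>\sup|g|$ and put $Q_b(t)=bt-Kt^2/2$ for $b>K\operatorname{diam}\Omega$. Given $y\in\partial\Omega$ and $\varepsilon>0$, the function $w=\varepsilon+Q_b(d(\cdot,y))$ dominates $|F-F(y)|$ on $\partial\Omega$ when $b$ is large.

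By Lemma 4, $\Delta_\infty w\le Q_b''$, so $F(y)+w\in\mathcal S$. Also $f+w\ge F(y)$ for every $f\in\mathcal S$, by Theorem 3 if $g=0$ and by Theorem 1 otherwise. Hence $|u-F(y)|\le w$. It follows that $u=F$ on $\partial\Omega$, that $u$ is continuous at boundary points, and that $u$ is bounded if $\Omega$ is. If $g=0$, the same argument gives
$$\inf F-b\,d(\cdot,y)\le u\le\sup F+b\,d(\cdot,y)$$
for every $b>0$, so $u$ is again bounded.

Inequality (1) is preserved under infima, so $\Delta_\infty u\le g$. By Lemma 1, which assumes no semicontinuity, $u$ is continuous in $\Omega$.

Suppose $\Delta_\infty u\ge g$ fails. Then there is a cone $\varphi$ on some $V$, with $\bar V\subset\Omega$ and curvature $c<\inf_Vg$, such that $\varphi\ge u$ on $\partial V$ and $\varphi<u$ somewhere in $V$. Let $\tilde u=\min\{u,\varphi\}$ on $V$ and $\tilde u=u$ elsewhere. This function is bounded and continuous. We show that $\tilde u\in\mathcal S$, contradicting the definition of $u$.

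Let $\psi$ be a cone on $W$, with $\bar W\subset\Omega$ and curvature $c'<-\sup_Wg$. Put $\mu=\inf_{\partial W}(\tilde u+\psi)$. Since $u\ge\tilde u$, (1) gives $u+\psi\ge\mu$ on $\bar W$. Consequently $\varphi+\psi\ge\mu$ on $(\partial V\cap\bar W)\cup(V\cap\partial W)$, a set containing $\partial(V\cap W)$. If $V\cap W\neq\emptyset$, then $c+c'<0$, and Lemma 4 gives $\varphi+\psi\ge\mu$ on $V\cap W$. Thus $\tilde u+\psi\ge\mu$ on $W$, as required. □

The solution in Theorem 4 need not be the limit of solutions with uniformly continuous data increasing to $F$. Let $X$ be the tree in which a root $o$ is joined by unit edges to vertices $p_k$, $k\ge1$, and each $p_k$ is joined by edges of length $1/k$ to two leaves $y_k^\pm$. Let $\Omega$ be the complement of the leaves, let $g=0$, and let $F(y_k^\pm)=\pm1$. By uniqueness and symmetry, the solution $u$ vanishes on the unit edges.

Now let $F'\le F$ be bounded and uniformly continuous. Its extension $u'$ satisfies $u'\le u$ and, being uniformly continuous, $\limsup_k u'(p_k)\le-1$. It is affine on each edge, and its steepest upward and downward slopes at $o$ agree. Therefore
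$$u'(o)=\tfrac12\big(\sup_ku'(p_k)+\inf_ku'(p_k)\big)\le-\tfrac12,$$
whereas $u(o)=0$.

We finish with a limiting example. On a bounded domain in $R^n$, uniqueness holds for every bounded continuous $g>0$ (see [LW] and [AS2, Theorem 2.18]). This is false in infinite dimensional Hilbert space.

**Theorem 5.** *Let $\Omega$ be the open unit ball of an infinite dimensional Hilbert space $X$, and let $\varepsilon>0$. There is a $C^\infty$ function $g$ on $X$, with $|g-1|\le\varepsilon$, for which the problem*
$$\Delta_\infty u=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$
*has two distinct bounded continuous viscosity solutions, one of which is $C^\infty$.*

*Proof.* We perturb $u_0(x)=(\|x\|^2-1)/2$, which has $\Delta_\infty u_0=1$, inside a bounded tube of infinite length. The perturbations are two-scale expansions of the kind used in homogenization.

We first construct the tube. Write $X=X_1\oplus R^2$, and identify $L^2(R)$ with a subspace of $X_1$. Choose $\gamma\in C_c^\infty(R)$ with $\|\gamma\|_2=1/2$, and put $\Gamma(t)=\gamma(\cdot-t)$. Each derivative of $\Gamma$ has constant norm, and $\|\Gamma(t)-\Gamma(s)\|\ge c_0\min\{1,|t-s|\}$ for some $c_0>0$. Let
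$$M:=\{\Gamma(y)+\tfrac12(\cos z,\sin z):y\in R,\ z\in R/2\pi Z\},\qquad T:=\{x:d(x,M)<r\},$$
where $r<1/5$ is small and fixed. Then $1/2<\|x\|<1$ on $T$.

Let $x\in T$ have component $x_1$ in $X_1$. The parameters $t$ with $\|x_1-\Gamma(t)\|\le r$ lie in an interval of length $O(r)$, on which $\|x_1-\Gamma(t)\|^2$ has second derivative $2\|\gamma'\|_2^2+O(r)$. Hence $x$ has a unique nearest point $\pi(x)\in M$. Its parameter $z(x)$ is the polar angle of the $R^2$ component of $x$, and its parameter $y(x)$ satisfies $\langle x,\Gamma'(y)\rangle=0$. By the implicit function theorem $y$ is smooth, with
$$\nabla y=-\Gamma'(y)/\langle x,\Gamma''(y)\rangle,\qquad -\langle x,\Gamma''(y)\rangle=\|\gamma'\|_2^2+O(r).$$

Put $\rho:=d(\cdot,M)^2/r^2$, so that $\nabla\rho=2(x-\pi(x))/r^2$. The derivatives of $y$, $z$ and $\rho$ of each positive order are bounded on $T$. The vectors $\nabla y$ and $\nabla z$ are orthogonal to each other, to $x$, and to $\nabla\rho$. The functions
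$$a:=\|\nabla y\|^2,\qquad b:=\|\nabla z\|^2$$
lie between positive constants. Below, $C$ denotes constants that depend only on the tube.

Next we choose an oscillating profile. Let $\Theta(s,t)=\cos s+\cos(4s+t)+\cos(5s+t)$, and put
$$P:=a^2\,\Theta_s^2\Theta_{ss}+2ab\,\Theta_s\Theta_t\Theta_{st}+b^2\,\Theta_t^2\Theta_{tt}.$$
The products $\Theta_s^2\Theta_{ss}$ and $\Theta_t^2\Theta_{tt}$ are derivatives, so they have mean $0$ on the torus. Integration by parts shows that $2\Theta_s\Theta_t\Theta_{st}$ has the same mean as $-\Theta_{ss}\Theta_t^2$. This mean is $1/2$, since the only Fourier term common to $-\Theta_{ss}$ and $\Theta_t^2$ is $\cos s$, with coefficient 1 in each.

All frequencies of the three products have the form $(k+4l,l)$ with $|k|,|l|\le3$, and $k+4l=0$ only if $k=l=0$. So there are trigonometric polynomials $\psi_1,\psi_2,\psi_3$ in $(s,t)$ such that
$$\Psi:=a^2\psi_1+ab\,\psi_2+b^2\psi_3\qquad\text{satisfies}\qquad\Psi_{ss}=P-ab/2. \tag{6}$$
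Fix $\sigma>0$ with $4\sigma^3\sup|P|\le\varepsilon/2$. Then let $0<\delta<\min\{1,\varepsilon\}$ be small in terms of $\sigma$ and the tube.

For each integer $j$ choose a smooth $\mu_j\ge0$, supported in $[j-1,j+2]$ and positive on $[j,j+1]$, with $\mu_j'\ge-\delta/3$ and $\mu_j'(j)=2$. Such a function can have arbitrarily small supremum: it rises across a very short interval about $j$ and then decays slowly. Put $\mu=\sum_j\mu_j$ and $W(t)=\int_{-\infty}^t(3\mu)^{1/3}$. If the suprema are small enough, then
$$0<W\le\delta/4,\qquad0<W'\le\delta,\qquad (W')^2W''=\mu'\ge-\delta,\qquad\mu'(j)>1\quad(j\in Z).$$
On $T$ define
$$v_0:=u_0-\delta(1-4\rho)-W(y).$$
For small $\delta$ we have $1/4\le\|\nabla v_0\|\le2$, and the orthogonality relations give
$$\langle\nabla v_0,\nabla y\rangle=-aW'(y),\qquad\langle\nabla v_0,\nabla z\rangle=0,\qquad\Delta_\infty v_0\le1+C\delta-\frac{a^2\mu'(y)}{\|\nabla v_0\|^2}. \tag{7}$$

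We now add the oscillations. Choose a smooth $\chi_1:R\to[0,1]$ that vanishes near each integer and equals 1 wherever $\mu'\le1$. Choose a smooth $\chi_2:R\to[0,1]$ that equals 1 on $[0,1/2]$ and vanishes on $[3/4,\infty)$. Put
$$A:=\sigma\chi_1(y)\chi_2(\rho),\qquad B:=\frac{A^3\|\nabla v_0\|^2}{\|x\|^2(aW'(y))^2}.$$
On $T_j:=\{x\in T:j\le y(x)\le j+1\}$ these functions have bounded derivatives of each order. For a large integer $N=N_j$, define on $T_j$
$$u:=u_0+N^{-4}A\,\Theta,\qquad v:=v_0+N^{-6}B\,\Psi,$$
where functions of $(s,t)$ are evaluated at $(N^3y(x),N^3z(x))$. Because of the cutoffs, $u$ and $v$ are smooth on $T$, and $u$ extends smoothly to $X$ by $u=u_0$ off $T$.

In the following estimates on $T_j$, the implied constants may depend on everything except $N$ and $x$. We have $\nabla u=x+O(N^{-1})$ and
$$\langle\nabla u,\nabla y\rangle=N^{-1}Aa\,\Theta_s+O(N^{-4}),\qquad\langle\nabla u,\nabla z\rangle=N^{-1}Ab\,\Theta_t+O(N^{-4}),$$
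$$\nabla^2u=I+N^2A\big[\Theta_{ss}\nabla y\otimes\nabla y+\Theta_{st}(\nabla y\otimes\nabla z+\nabla z\otimes\nabla y)+\Theta_{tt}\nabla z\otimes\nabla z\big]+O(N^{-1}).$$
Therefore
$$\Delta_\infty u=1+A^3P/\|x\|^2+O(N^{-1}). \tag{8}$$
Similarly $\nabla v=\nabla v_0+O(N^{-3})$. Up to $O(N^{-3})$, the difference $\nabla^2v-\nabla^2v_0$ is $B$ times the bracket above with $\Psi$ in place of $\Theta$. By (6) and (7),
$$\Delta_\infty v=\Delta_\infty v_0+A^3(P-ab/2)/\|x\|^2+O(N^{-3}). \tag{9}$$

Choose each $N_j$ so large that $\nabla u$ and $\nabla v$ do not vanish on $T_j$, and that $|u-u_0|$, $|v-v_0|$ and the errors in (8) and (9) are at most $\delta/4$ there. Put $g:=\Delta_\infty u$. Then $g$ is smooth on $X$, equals 1 off $T$, and satisfies $|g-1|\le\varepsilon$. The function $u$ is a classical solution of the problem, and hence a viscosity solution.

By (7), (8) and (9),
$$\Delta_\infty u-\Delta_\infty v\ge\frac{A^3ab}{2\|x\|^2}+\frac{a^2\mu'(y)}{\|\nabla v_0\|^2}-C\delta\qquad\text{on }T.$$
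At each point with $\rho\le1/2$, either $\mu'(y)>1$, or $A=\sigma$ and $\mu'(y)\ge-\delta$. For small $\delta$ the right-hand side is therefore at least a positive constant on $\{\rho\le1/2\}$, and so $\Delta_\infty v<g$ there.

Finally, $u_0-v_0\ge\delta$ on $M$, while $u_0-v_0\le-3\delta/4$ where $\rho\ge1/2$. Thus $v<u$ on $M$, and $v>u$ at the points of $T$ with $\rho\ge1/2$. Let $f=\min\{u,v\}$ on $T$ and $f=u$ elsewhere. Then $f$ is bounded and continuous on $\bar\Omega$ and vanishes on $\partial\Omega$.

A test function touching $f$ from below either touches $u$ from below, or touches $v$ from below at a point with $\rho<1/2$. Hence $\sup D_\infty f\le g$, and Lemma 3 gives $\Delta_\infty f\le g$. Theorem 4(a) now provides a bounded continuous solution $\underline u\le f$ with zero boundary values. It is a viscosity solution by Lemma 3, and $\underline u<u$ on $M$. □

The same construction shows that the two points in Theorem 1 cannot be required to coincide, even for smooth summands. On $\{\rho<1/2\}$ the functions $f_1=-u$ and $f_2=v$ satisfy (2) and have infinity Laplacians bounded above, yet $\Delta_\infty f_1+\Delta_\infty f_2$ is at most a negative constant.
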